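# Whole-run risk of scenario-based noise bounds in safe Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based safe Bayesian optimization (BO) bounds each noise realization by the largest of several simulated samples. These bounds are violated repeatedly during a run, but safety depends only on their cumulative sum. We determine how likely the cumulative bound is to ever fail, uniformly over all noise distributions. For independent and identically distributed (i.i.d.) noise and any nondecreasing number of scenarios, the first failure occurs at iteration $t$ with probability at most $1/N_t$, where $N_t$ counts all real and simulated draws so far. To first order, no rule with the same scenarios has a smaller worst-case risk. For the much tighter envelope of $m$ simulated noise paths, the worst-case risk is larger by a factor of order $\log m$. Consequently, the published logarithmic scenario schedule protects long finite runs but can fail almost surely on unbounded ones, whereas a squared logarithm suffices.

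## I. Introduction

Safe BO algorithms such as SafeOpt [2] certify each experiment with confidence intervals. A single wrong interval can admit an unsafe parameter, so the intervals must hold over the whole run. Tokmak, Schön, and Baumann [1] propose intervals that require only a noise simulator. At iteration $t$, they draw $m_t=O(\log t)$ scenarios and take their largest absolute value $\bar\epsilon_t$ as a bound on the noise $\epsilon_t$. Their intervals are valid as long as

$$\|\epsilon_{1:t}\|_2\le\|\bar\epsilon_{1:t}\|_2 .\tag{1}$$

The proof in [1] obtains (1) from the event that $|\epsilon_t|\le\bar\epsilon_t$ for all $t$. However, scenario theory bounds the violation probability of each iteration separately, and these probabilities accumulate. For continuous noise, the event has probability $\prod_t(1-1/(m_t+1))=0$. A repair by the union bound needs a superlinearly growing $m_t$.

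Yet (1) can survive individual violations, because the other iterations leave slack. We therefore ask: *how likely is it that (1) ever fails, for the worst noise distribution, and could the scenarios be used better?*

**Related work.** The scenario approach [3], including recent exact risk laws [4], quantifies the violation probability for one fresh realization. The follow-up [5] to [1] accordingly proves safety per iteration. Time-uniform intervals are available for sub-Gaussian noise [6], [7] and under other moment or symmetry conditions [8]. For kernel regression with deterministic inputs, [9] covers noise with a known variance bound through a union bound over time. One can also design a new boundary from the joint law of a monitored statistic [10], [11]. We instead analyze the plain scenario bounds, without any condition on the noise distribution.

For constant $m_t$, (1) is a question about a random walk with i.i.d. steps, to which Sparre Andersen's identity [12] applies. Growing schedules, which unbounded runs require, fall outside that theory. We treat them with a weighted variant of the cycle lemma [13] and an interchange argument in the style of [14]. Our converse uses Rényi's theory of records [15].

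The envelope of simulated paths is related to the laggard problem for $n$ diffusing particles, whose exponent is argued in [16] to behave like $(\log n)/n$. For Gaussian sums, the same logarithm appears in the Kolmogorov–Erdős test [17]. We obtain a finite-time bound of this order for every distribution. The proof combines Siegmund's duality of absorption and reflection [18] with an entropy estimate, similar in spirit to noise-sensitivity bounds for halfspaces [19].

**Contribution.** We make the following contributions:

- **(C1)** We prove a distribution-free first-failure inequality for (1) and show that the bound of [1] is minimax optimal to first order. For constant schedules, it is exactly optimal.
- **(C2)** We determine the worst-case risk of the envelope of simulated paths up to a constant factor.
- **(C3)** Using (C1) and (C2), we prove whole-run safety with polylogarithmic schedules and show that logarithmic schedules do not suffice.

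## II. Problem setting and preliminaries

We recall the confidence intervals (Sec. II-A), define the whole-run risk (Sec. II-B), and collect three classical facts (Sec. II-C). Logarithms are natural unless indicated otherwise.

### A. Confidence intervals and safe set

Let $h_0$ be the reward and $h_i$, $i\in\mathcal I_{\rm g}$, the constraints on a domain $\mathcal A\subseteq\mathbb R^n$, and set $\mathcal I=\{0\}\cup\mathcal I_{\rm g}$. A parameter $a$ is safe if $h_i(a)\ge0$ for all $i\in\mathcal I_{\rm g}$. Experiment $t$ returns $y_{i,t}=h_i(a_t)+\epsilon_{i,t}$.

**Assumption 1.** The domain is partitioned into $J<\infty$ regions. Given the past and $a_t$, the law of the vector $\epsilon_t$ depends only on the region containing $a_t$, and we can draw independent samples from it.

The case $J=1$ is homoscedastic noise. On a finite domain, $J=|\mathcal A|$ allows arbitrary heteroscedasticity.

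**Assumption 2.** Each $h_i$ lies in the reproducing kernel Hilbert space of a continuous kernel $k$ and has known norm $\|h_i\|_k$. A nonempty set $S_0$ of safe parameters is given.

Let $\mu_{i,t}$ and $\sigma_t^2$ be the Gaussian process posterior mean and variance with regularization $\eta>0$. With the Gram matrix $K_t$, let $\Xi_t=K_t(K_t+\eta I)^{-1}$.

**Lemma 1** (Deterministic error bound [6], [7]). *Under Assumption 2, for all $i$, $t$, and $a$,*
$$|h_i(a)-\mu_{i,t}(a)|\le\Big(\|h_i\|_k+\sqrt{\epsilon_{i,1:t}^\top\Xi_t\,\epsilon_{i,1:t}/\eta}\Big)\sigma_t(a).$$

Given a noise radius $\rho_{i,t}$, we set $C_{i,0}(a)=\mathbb R$ and

$$C_{i,t}(a)=C_{i,t-1}(a)\cap[\mu_{i,t}(a)\pm\beta_{i,t}\sigma_t(a)],\qquad \beta_{i,t}=\|h_i\|_k+\sqrt{\lambda_{\max}(\Xi_t)/\eta}\;\rho_{i,t}.\tag{2}$$

With $d_k(a,a')=\|k(a,\cdot)-k(a',\cdot)\|_k$, the safe set is

$$S_t=\bigcap_{i\in\mathcal I_{\rm g}}\ \bigcup_{a\in S_{t-1}}\{a'\in\mathcal A:\ \min C_{i,t}(a)\ge\|h_i\|_k\,d_k(a,a')\}.\tag{3}$$

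Reference [1] uses $\rho_{i,t}=\|\bar\epsilon_{i,1:t}\|_2$. For levels $\nu,\kappa\in(0,1)$, it takes the smallest $m_t$ with

$$\sum_{s=0}^{|\mathcal I|-1}\binom{m_t}{s}\nu^s(1-\nu)^{m_t-s}\le\frac{6\kappa}{\pi^2t^2}.\tag{4}$$

This schedule is nondecreasing and grows logarithmically.

### B. Whole-run risk

Consider an array $X_t^{(j)}$, $t\ge1$, $j\ge0$, of i.i.d. real random variables with law $P$. Column $0$ holds the true noise, and the other columns hold scenarios. We write $Z_t^{(j)}=\sum_{s\le t}X_s^{(j)}$ and omit the superscript for $j=0$. For a deterministic schedule $1\le m_1\le m_2\le\cdots$, let

$$n_t=m_t+1,\qquad N_t=\sum_{s\le t}n_s,\qquad \Lambda_T=\sum_{t\le T}\frac1{N_t}.$$

The *whole-run risk* of a bound $b=(b_t)$ up to $T\le\infty$ is

$$R_T(b,P)=\mathbb P[\exists t\le T:\ Z_t>b_t].$$

We study the *stagewise* and the *pathwise* bound,

$$b_t^{\rm st}=\sum_{s\le t}\ \max_{1\le j\le m_s}X_s^{(j)},\qquad b_t^{\rm pa}=\max_{1\le j\le m_t}Z_t^{(j)}.$$

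For $X_t=\epsilon_t^2$, the inequality $Z_t\le b_t^{\rm st}$ is (1). For the pathwise bound, a column is simulated from its first row when it enters. For constant schedules, both bounds use the same scenarios, and $b_t^{\rm pa}\le b_t^{\rm st}$.

### C. Records and random walks

**Lemma 2** (Classical facts).

(a) [15] *In a uniformly random ordering of distinct numbers, the events that entry $l$ exceeds all its predecessors are independent and have probabilities $1/l$.*

(b) [12, Sec. XII.7] *Let $D_t$ be the partial sums of i.i.d. real random variables, $q_t=\mathbb P[D_1\le0,\dots,D_t\le0]$, and $q_0=1$. Then, for $|z|<1$,*
$$\sum_{t\ge0}q_tz^t=\exp\Big(\sum_{t\ge1}\mathbb P[D_t\le0]\,\frac{z^t}{t}\Big).$$

(c) [20] *If $\sum_t\mathbb P[H_t]=\infty$, then infinitely many $H_t$ occur with probability at least*
$$\limsup_{T\to\infty}\frac{\big(\sum_{t\le T}\mathbb P[H_t]\big)^2}{\sum_{s,t\le T}\mathbb P[H_s\cap H_t]}.$$

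## III. Whole-run risk across noise models

We bound the risk of the stagewise bound (Sec. III-A), prove its optimality (Sec. III-B), and then treat the pathwise bound (Sec. III-C).

### A. The stagewise bound

Let $Y_s=X_s-\max_{1\le j\le m_s}X_s^{(j)}$. The first failure occurs at $\tau=\inf\{t:Y_1+\dots+Y_t>0\}$.

Fix $t$. For a permutation $\pi$ of $\{1,\dots,t\}$, let $F_\pi$ be the event that the first $t-1$ partial sums of $Y_{\pi(1)},\dots,Y_{\pi(t)}$ are nonpositive and the total is positive. The steps $Y_s$ are not exchangeable, but a reordering changes the probability in a known direction.

**Lemma 3** (Rearrangement). *For every $\pi$, we have $\mathbb P[\tau=t]\le\mathbb P[F_\pi]$.*

*Proof.* Let $Q$ be the quantile function of $P$. The maximum of $m$ scenarios has the law of $Q(U)$, where $U$ has density $mu^{m-1}$ on $(0,1)$. For $u\in(0,1)^t$ and a vector $\ell$ of positive integers, define

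$$g(u)=\mathbb P\Big[Z_s\le\sum_{r\le s}Q(u_r)\ \ \forall s<t,\quad Z_t>\sum_{r\le t}Q(u_r)\Big],\qquad p_\ell(u)=\prod_{s\le t}\ell_su_s^{\ell_s-1},$$

and $\phi(\ell)=\int g\,p_\ell\,du$. Column $0$ is i.i.d. and independent of the scenarios, so $\mathbb P[F_\pi]=\phi(m_{\pi(1)},\dots,m_{\pi(t)})$.

Let $r<s$ and $\ell_r\le\ell_s$, and let a prime denote the exchange of coordinates $r$ and $s$. Suppose that $u_r>u_s$. Passing from $u$ to $u'$ increases no partial sum of the values $Q(u_\cdot)$ and preserves their total. Hence, $g(u)\ge g(u')$. Moreover, $p_{\ell'}(u)/p_\ell(u)=(u_r/u_s)^{\ell_s-\ell_r}\ge1$. Pairing $u$ with $u'$ gives

$$\phi(\ell')-\phi(\ell)=\int_{u_r>u_s}\big(g(u)-g(u')\big)\big(p_{\ell'}(u)-p_\ell(u)\big)\,du\ge0 .$$

Thus, sorting a pair into increasing order never increases $\phi$. The nondecreasing arrangement therefore minimizes $\phi$, and its value is $\mathbb P[\tau=t]$. ∎

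**Theorem 1** (First failure). *For every law $P$, every nondecreasing schedule, and every $t\ge1$,*
$$\mathbb P[\tau=t]\le\frac1{N_t}.$$
*In particular, $R_T(b^{\rm st},P)\le\Lambda_T$.*

*Proof.* We construct $t$ disjoint events $E_s$ with $\mathbb P[E_s]\ge n_s\mathbb P[\tau=t]$.

Let $\Gamma_s\ge0$ be the difference between the largest and the second largest of $X_s^{(0)},\dots,X_s^{(m_s)}$, counted with multiplicity. If $X_s$ is the unique largest of these entries, then $Y_s=\Gamma_s$. Otherwise, $Y_s\le-\Gamma_s$.

Let $D=Y_1+\dots+Y_t$, and let $\pi_s=(s+1,\dots,t,1,\dots,s)$ be the rotation that ends with row $s$. Define $E_s$ by two conditions:

1. The first $t-1$ partial sums in the order $\pi_s$ are nonpositive.
2. $(D-Y_s)+\Gamma_s>0$.

The event $E_s$ depends on row $s$ only through $\Gamma_s$, so it is invariant under permutations of the $n_s$ entries of that row. Since $D-Y_s\le0$ on $E_s$, it forces $\Gamma_s>0$, and the row has a unique largest entry. The event $F_{\pi_s}$ is the part of $E_s$ on which this entry is $X_s$. By exchangeability within the row and Lemma 3,

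$$\mathbb P[E_s]=n_s\,\mathbb P[F_{\pi_s}]\ge n_s\,\mathbb P[\tau=t].\tag{5}$$

Suppose that $E_r$ and $E_s$ both occur, with $r\ne s$, and arrange the indices on a circle. By condition 1, the sums of $Y$ over the four arcs $(r,s]$, $(s,r]$, $(r,s)$, and $(s,r)$ are nonpositive, where an empty sum is zero.

The first two arcs give $D\le0$. Condition 2 then excludes $Y_r=\Gamma_r$, so $Y_r\le-\Gamma_r$. The last two arcs give
$$D-Y_s\le Y_r\le-\Gamma_r.$$
Condition 2 for $E_s$ now yields $\Gamma_s>\Gamma_r$. Exchanging $r$ and $s$ yields $\Gamma_r>\Gamma_s$, a contradiction.

The events $E_s$ are therefore disjoint. Summing (5) over $s$ gives $N_t\,\mathbb P[\tau=t]\le1$. ∎

The union bound charges $1/n_t$ for iteration $t$. Theorem 1 replaces $n_t$ by the number of all draws so far, although each scenario enters only one maximum.

**Remark 1** (Per-iteration levels are not enough). Let $m_t\equiv m\ge2$, and discard the largest scenario of each row. Each iteration then has violation probability at most $2/(m+1)$. For Bernoulli entries with mean $1/(m\sqrt T)$, however, the resulting bound stays at zero up to $T$ with probability at least $1/2$. Its risk is thus at least $(1-e^{-\sqrt T/m})/2$, compared with at most $(1+\log T)/(m+1)$ in Theorem 1.

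Noise laws must also repeat. If $P$ is continuous and row $t$ is multiplied by $c^t$, the risk of $b^{\rm st}$ tends to $1-\prod_{t\le T}(1-1/n_t)$ as $c\to\infty$, for finite $T$.

### B. Optimality

We call $b$ a *scenario rule* if each $b_t$ is a real-valued measurable function of the scenarios $X_s^{(j)}$, $s\le t$, $1\le j\le m_s$, and of the past noise $X_1,\dots,X_{t-1}$. The functions may be arbitrarily conservative, but they may not depend on $P$.

**Theorem 2** (Minimax risk). *For every scenario rule $b$ and every $T\le\infty$,*

$$\sup_PR_T(b,P)\ \ge\ 1-\prod_{t\le T}\Big(1-\frac1{N_t}\Big)\ \ge\ 1-e^{-\Lambda_T},\tag{6}$$

*even if $P$ ranges only over finitely supported laws on $(0,\infty)$. If $m_t\equiv m$, the stagewise bound attains the first lower bound:*

$$\sup_PR_T(b^{\rm st},P)=1-\prod_{t\le T}\Big(1-\frac1{(m+1)t}\Big).\tag{7}$$

*Proof.* It suffices to treat finite $T$. List the draws row by row, with the scenarios first, so that $X_t$ has position $N_t$.

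Choose $0<z_1<\dots<z_M$ recursively. Take $z_{l+1}$ larger than each of the finitely many values of $b_1,\dots,b_T$ on arguments from $\{z_1,\dots,z_l\}$. Let $P$ be uniform on these $M$ points. Whenever $X_t$ exceeds all earlier draws, we have $Z_t\ge X_t>b_t$.

With probability at least $1-N_T^2/M$, all draws are distinct, and their order is then uniformly random. Lemma 2(a) and $M\to\infty$ give (6).

Now let $m_t\equiv m$. The $Y_s$ are i.i.d., and $Y_1+\dots+Y_t>0$ implies that column $0$ has the strictly largest of the $m+1$ column sums. This has probability at most $1/(m+1)$. By Lemma 2(b), $\mathbb P[\tau>T]$ is at least the coefficient of $z^T$ in $(1-z)^{-m/(m+1)}$. That coefficient is the product in (7). ∎

Theorems 1 and 2 establish (C1). The worst-case risk of $b^{\rm st}$ exceeds that of any other rule by a factor of at most $\Lambda_T/(1-e^{-\Lambda_T})$, which is below $1.06$ for $\Lambda_T\le0.1$. If $\Lambda_\infty=\infty$, every rule has worst-case risk one on an unbounded run.

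### C. The pathwise bound

For centered noise, the stagewise bound generally grows at least linearly, while the pathwise bound benefits from cancellation. The next theorem gives its price in risk.

**Theorem 3** (Envelope of simulated paths).

(a) *For every law $P$, every nondecreasing schedule with $m_1\ge3$, and every $T\le\infty$,*
$$R_T(b^{\rm pa},P)\le31\sum_{t\le T}\frac{\log m_t}{t\,m_t}.$$

(b) *If $m_t\equiv m$ is sufficiently large and $(\log m)^3\le T\le\exp(m^{1/4})$, some law $P$ on $[0,1]$ satisfies*
$$R_T(b^{\rm pa},P)\ge\frac{\log m\,\log T}{10\,m}.$$

For the proof, we show that the tail rank of a sum changes slowly. Let $\bar F_u(z)=\mathbb P[Z_u>z]$ and $U_u^{(j)}=\bar F_u(Z_u^{(j)})$.

**Lemma 4** (Stability of tail ranks). *Let $P$ have a positive density on $\mathbb R$. Let $L\ge1$ and $1\le s\le t$ satisfy $L\sum_{u=s+1}^t1/u\le1/7$. Then, for all $x\in[e^{-L},1)$,*
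$$\mathbb P\Big[\min_{s\le u\le t}U_u<x\Big]\le2x,\qquad \mathbb P\Big[\max_{s\le u\le t}U_u<x\Big]\ge\frac x2 .$$

*Proof.* Let $\psi(r)=r\log r-r+1$ and $\Psi(w)=x\,\psi(w/x)$. The function $\Psi$ is convex and nonnegative, and $\Psi(x)=0$.

Fix $u\ge2$ and $\theta\in\mathbb R$, and set $w=\bar F_u(\theta)$. The law of $(X_1,\dots,X_u)$ given $Z_u>\theta$ has relative entropy $\log(1/w)$ with respect to $P^{\otimes u}$. Each of its marginals has density $f(y)=\bar F_{u-1}(\theta-y)/w$ with respect to $P$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus, $\int f\log f\,dP\le\log(1/w)/u$. Since $\int f\,dP=1$,

$$\mathbb E\,\Psi\big(\bar F_{u-1}(\theta-X_u)\big)=\Psi(w)+w\int f\log f\,dP\le\Psi(w)+\frac{w\log(1/w)}u.\tag{8}$$

Define $c_u$ by $\bar F_u(c_u)=x$, so that $U_u<x$ means $Z_u>c_u$. Going backward in time, set
$$\theta_t=c_t,\qquad\theta_{u-1}=\min\{c_{u-1},\theta_u-X_u\},\qquad W_u=\bar F_u(\theta_u).$$
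The threshold $\theta_u$ depends only on $X_{u+1},\dots,X_t$. By induction, $Z_u>\theta_u$ holds exactly when $Z_v>c_v$ for some $v\in[u,t]$. Hence, $\mathbb EW_u=\mathbb P[\min_{u\le v\le t}U_v<x]$.

The variable $W_{u-1}$ equals either $x$ or $\bar F_{u-1}(\theta_u-X_u)$, and $\Psi(W_t)=0$. We apply (8) conditionally on $\theta_u$, sum over $u$, and use Jensen's inequality to obtain

$$\Psi(\mathbb EW_s)\le\sum_{u=s+1}^t\frac{\mathbb E[W_u\log(1/W_u)]}u.\tag{9}$$

Here, $W_u\ge x$ and $\mathbb EW_u\le\mathbb EW_s$, so the right-hand side is at most $\mathbb EW_s/7$. Therefore, $r=\mathbb EW_s/x\ge1$ satisfies $\psi(r)/r\le1/7$. The function $\psi(r)/r$ increases on $[1,\infty)$, and $\psi(2)/2>0.19$. Thus, $r<2$.

For the second claim, replace the minimum in the recursion by a maximum. Then $\mathbb EW_s=\mathbb P[\max_{s\le u\le t}U_u<x]$, and (9) still holds. Now $W_u\le x$, which gives
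$$W_u\log(1/W_u)\le x\max\{1,\log(1/x)\}\le xL.$$
Hence, $r=\mathbb EW_s/x\le1$ satisfies $\psi(r)\le1/7$. Since $\psi$ decreases on $(0,1]$ and $\psi(1/2)>0.15$, we have $r>1/2$. ∎

*Proof of Theorem 3.* (a) It suffices to treat finite $T$. Failure is then an open condition on finitely many entries of the array. By adding independent Gaussian noise of vanishing variance and applying Fatou's lemma, we may assume that $P$ has a positive density.

Consider a window $[s,t]$ that satisfies the condition of Lemma 4 with $L=\log m$, where $m=m_s$. A failure in this window implies
$$\min_{s\le u\le t}U_u<H:=\min_{1\le j\le m}\ \max_{s\le u\le t}U_u^{(j)}.$$
The second inequality of Lemma 4 gives $\mathbb P[H\ge x]\le e^{-mx/2}$ for $x\ge1/m$. As $H$ is independent of column $0$, the first inequality bounds the failure probability in the window by

$$2\,\mathbb E\max\{H,1/m\}\le\frac{2+4e^{-1/2}}m\le\frac{31}{7m}.\tag{10}$$

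Set $s_1=1$, and let $s_{l+1}$ be the smallest $t>s_l$ with $\sum_{u=s_l+1}^t(\log m_u)/u>1/7$. Since the schedule is nondecreasing, (10) applies to every window $[s_l,s_{l+1}-1]$, and
$$\frac1{7m_{s_{l+1}}}\le\sum_{u=s_l+1}^{s_{l+1}}\frac{\log m_u}{u\,m_u}.$$
Also, $1/(7m_1)\le(\log m_1)/m_1$. Summing (10) over the windows with $s_l\le T$ proves (a).

(b) Let $V_s^{(j)}$ be i.i.d. standard exponential variables and $X_s^{(j)}=1-\exp(-cV_s^{(j)})$. Define
$$v_t=\max_{1\le j\le m}\ \min_{s\le t}V_s^{(j)},\qquad A_t=\Big\{\min_{s\le t}V_s^{(0)}>v_t\Big\}.$$
On $A_t$, we have $Z_t>b_t^{\rm pa}$ for all sufficiently large $c$. By Fatou's lemma, the limit inferior of the risk as $c\to\infty$ is at least $\mathbb P[\bigcup_{t\le T}A_t]$.

The variable $B_t=e^{-tv_t}$ is the minimum of $m$ independent uniform variables. Thus, $\mathbb P[A_t]=\mathbb EB_t=1/(m+1)$ and $\mathbb EB_t^2=e^{-L}/(m+1)$, where now $L=\log((m+2)/2)$. For $s<t$ and $\vartheta=1-s/t$, the Hölder and Cauchy–Schwarz inequalities give

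$$\mathbb P[A_s\cap A_t]\le\mathbb E[B_sB_t^\vartheta]\le(\mathbb EB_s)^{1-\vartheta}(\mathbb E[B_sB_t])^\vartheta\le\frac{e^{-L\vartheta}}{m+1}.$$

Use the grid $t_1=\lceil L\rceil$ and $t_{l+1}=\lceil(1+4/L)t_l\rceil$, which satisfies $t_{l+1}\le(1+5/L)t_l$. Let $G$ be the number of grid points up to $T$. Uniformly over the stated range of $T$, as $m\to\infty$,
$$G\ge\frac L5\log\frac T{t_1}\ge\Big(\frac2{15}-o(1)\Big)\log m\,\log T,\qquad G=O(m^{1/4}\log m).$$
Grid points that are $d$ steps apart have $\vartheta\ge\min\{2d/L,1/2\}$. Bonferroni's inequality yields
$$\mathbb P\Big[\bigcup_{t\le T}A_t\Big]\ge\frac G{m+1}\Big(1-\sum_{d\ge1}e^{-2d}-Ge^{-L/2}\Big)\ge\frac{(0.84-o(1))\,G}{m+1}.$$
Since $0.84\cdot2/15>1/10$, claim (b) follows. ∎

Theorem 3 establishes (C2). By symmetry of the columns, it also has a reading in terms of races. Among $n$ independent random walks with any common step law, the expected number that ever hold the strict lead up to time $T\ge2$ is $O(\log n\log T)$, with a universal constant.

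## IV. Safe BO over the whole run

We insert both bounds into safe BO (Sec. IV-A), prove safety (Sec. IV-B), and examine logarithmic schedules (Sec. IV-C).

### A. Algorithm

The *stagewise radius* is that of [1], $\rho_{i,t}=\|\bar\epsilon_{i,1:t}\|_2$, with scenarios drawn from the noise law at $a_t$.

On a finite domain, we also define a *pathwise radius*. Let $c_t(a)$ count the experiments at $a$ up to iteration $t$. After $n$ such experiments, we hold $m_n$ simulated noise paths of length $n$ for $a$, obtained by extending the previous paths and adding new ones. Let $\bar Z_{i,n}(a)$ be the largest absolute sum of these paths in component $i$, and set

$$\rho_{i,t}^2=\sum_{a:\,c_t(a)>0}\frac{\bar Z_{i,c_t(a)}(a)^2}{c_t(a)}.\tag{11}$$

**Algorithm 1** (Scenario-based safe BO). For $t=1,2,\dots$:

1. Choose $a_t\in S_0\cup S_{t-1}$ by any rule based on the past, and conduct the experiment.
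2. Draw the required scenarios and compute $\rho_{i,t}$.
3. Update (2), stop if an interval is empty, and otherwise update (3).

### B. Safety

Let $\mathcal E_T$ be the event that $h_i(a)\notin C_{i,t}(a)$ for some $i$, $a$, and $t\le T$.

**Theorem 4** (Whole-run safety). *Let Assumptions 1 and 2 hold, let the schedule be nondecreasing, and let $T\le\infty$. Outside $\mathcal E_T$, all experiments of Algorithm 1 up to iteration $T$ are safe. Moreover:*

(a) *With the stagewise radius, $\mathbb P[\mathcal E_T]\le J|\mathcal I|\Lambda_T$.*

(b) *With the stagewise radius, $\nu,\kappa\in(0,1)$, and*
$$m_t=\lceil\log(1/\kappa)\rceil\,\big\lceil7J|\mathcal I|(1+\log t)^2/\nu\big\rceil,$$
*the conditional probability of $\mathcal E_\infty$, given the scenario arrays of all regions, is at most $\nu$ with confidence at least $1-\kappa$.*

(c) *With the pathwise radius on a finite domain and $m_1\ge3$,*
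$$\mathbb P[\mathcal E_T]\le62\,|\mathcal A||\mathcal I|\sum_{t\le T}\frac{\log m_t}{t\,m_t}.$$

*Proof.* Safety outside $\mathcal E_T$ follows from (3) and $|h_i(a)-h_i(a')|\le\|h_i\|_kd_k(a,a')$.

For each region, generate in advance an independent infinite array of i.i.d. noise vectors. The $n$th visit to the region uses row $n$, with column $0$ as the true noise. Entries are selected before their values are seen, so this construction has the same law as drawing on demand [21, Sec. 4.6].

(a) Apply Theorem 1 to the squared entries of each component of each array. Except with probability $J|\mathcal I|\Lambda_T$, all these stagewise bounds hold up to row $T$. The $n$th visit to a region occurs at an iteration $t\ge n$ and thus uses at least $m_n$ scenarios. Summing over the regions gives $\|\epsilon_{i,1:t}\|_2\le\rho_{i,t}$ for all $i$ and $t\le T$. Lemma 1 then excludes $\mathcal E_T$.

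(b) Write $m_t=d\,m_t'$ with $d=\lceil\log(1/\kappa)\rceil$. We have
$$\sum_{s\le t}(1+\log s)^2\ge1+\int_1^t(1+\log s)^2ds=t(1+\log^2t),\qquad\sum_{t\ge1}\frac1{t(1+\log^2t)}\le1+\frac\pi2<\frac7e .$$
Hence, the schedule $m_t'$ has $J|\mathcal I|\Lambda'_\infty\le\nu/e$.

Split the scenario columns into $d$ groups by their index modulo $d$. Let $p_l$ be the conditional probability, given group $l$, that some stagewise bound built from this group with schedule $m'$ ever fails. The $p_l$ are independent, and $\mathbb Ep_l\le\nu/e$ by Theorem 1.

The full bounds dominate those of each group, so the conditional probability of $\mathcal E_\infty$ is at most $\min_lp_l$. Markov's inequality gives $\mathbb P[\min_lp_l>\nu]\le e^{-d}\le\kappa$.

(c) Let each parameter be its own region. Apply Theorem 3(a) to each component of each array and to its negative. Except with the stated probability, the true noise sums satisfy $|Z_{i,n}(a)|\le\bar Z_{i,n}(a)$ for all $i$, $a$, and $n\le T$.

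Let $\Pi_t$ project orthogonally onto the vectors that are constant across experiments at the same parameter. This subspace contains the range of $K_t$, so $\Xi_t=\Pi_t\Xi_t\Pi_t$. Therefore,
$$\epsilon_{i,1:t}^\top\Xi_t\,\epsilon_{i,1:t}\le\lambda_{\max}(\Xi_t)\sum_{a:\,c_t(a)>0}\frac{Z_{i,c_t(a)}(a)^2}{c_t(a)}\le\lambda_{\max}(\Xi_t)\,\rho_{i,t}^2,$$
and Lemma 1 applies. ∎

**Remark 2** (Growth of $\beta_{i,t}$). The growth of $\beta_{i,t}$ is left open in [1, Remark 1]. For homoscedastic noise that is not identically zero, the stagewise radius grows at least like $\sqrt t$, by the law of large numbers.

For centered noise with variance at most $v$, Doob's inequality on dyadic blocks gives $\mathbb E\max_{n\le t}Z_n^2/n\le8v(1+\log_2t)$ for each path. The radius (11) thus satisfies $\mathbb E\rho_{i,t}^2\le8v|\mathcal A|m_t(1+\log_2t)$. With $m_t=\lceil c(1+\log t)^2\rceil$, this is polylogarithmic in $t$, and the bound in Theorem 4(c) for $T=\infty$ tends to zero as $c\to\infty$.

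### C. Logarithmic schedules

Schedule (4) has $N_t=O(t\log t)$, so $\Lambda_\infty=\infty$. Theorem 2 then rules out a distribution-free guarantee on unbounded runs. The failure already occurs for fixed noise laws.

**Theorem 5** (Almost sure failure). *Let $J=|\mathcal I|=1$ and $\Lambda_\infty=\infty$, and let the experiments continue indefinitely.*

(a) *For standard Cauchy noise, $\limsup_t\|\epsilon_{1:t}\|_2/\|\bar\epsilon_{1:t}\|_2=\infty$ almost surely.*

(b) *Let $\mathcal A$ be a single point, $k=1$, and $h_0=0$. If $\mathbb P[|\epsilon_t|>z]=1/\log z$ for $z\ge e$, the stagewise radius gives $\mathbb P[\mathcal E_\infty]=1$.*

*Proof.* List the absolute values of all draws as $\xi_1,\xi_2,\dots$, row by row, with $\xi_{N_t}=|\epsilon_t|$.

For (a), fix $c\ge1$ and let $H_t=\{\xi_{N_t}^2>c\sum_{l<N_t}\xi_l^2\}$. Since $\mathbb P[\xi_1>z]\sim2/(\pi z)$, the sequence $N^{-2}\sum_{l<N}\xi_l^2$ is tight. Consequently, $\mathbb P[H_t]\ge c'/N_t$ for some $c'>0$.

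For (b), let $H_t=\{\xi_{N_t}>2t\max_{l<N_t}\xi_l\}$. The maximum is at most $e^{N_t}$ with probability $(1-1/N_t)^{N_t-1}\ge1/e$. Independently, $\xi_{N_t}>e^{2N_t}$ with probability $1/(2N_t)$. As $e^{N_t}\ge2t$, we again have $\mathbb P[H_t]\ge c'/N_t$.

In both cases, $H_t$ implies a record at position $N_t$. Lemma 2(a) gives $\mathbb P[H_t]\le1/N_t$ and $\mathbb P[H_s\cap H_t]\le1/(N_sN_t)$ for $s\ne t$. By Lemma 2(c), infinitely many $H_t$ occur with positive probability. This event is invariant under finite permutations of the $\xi_l$, so it has probability one by the Hewitt–Savage zero–one law.

Letting $c\to\infty$ along the integers proves (a). In case (b), $H_t$ implies $|\sum_{s\le t}\epsilon_s|>\sqrt t\,\|\bar\epsilon_{1:t}\|_2$. Since
$$\mu_{0,t}=\frac{\sum_{s\le t}\epsilon_s}{t+\eta},\qquad\beta_{0,t}\sigma_t=\frac{\sqrt t\,\|\bar\epsilon_{1:t}\|_2}{t+\eta},$$
the interval then excludes $h_0=0$. ∎

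Because the intervals are nested, [1, Corollary 1] would give coverage at all iterations with probability at least $(1-\nu)(1-\kappa)$ in this example. It therefore does not hold in the stated generality. Theorem 4(b) restores its conclusion under Assumption 1 by changing only the schedule, which completes (C3).

## V. Numerical example

We evaluate the bounds for $J=|\mathcal I|=1$ and the levels $\nu=0.1$ and $\kappa=10^{-3}$ used in [1]. Schedule (4) gives
$$N_1,\dots,N_{10}=72,\ 157,\ 250,\ 348,\ 450,\ 556,\ 665,\ 776,\ 889,\ 1004,$$
and $N_t\ge t(52.3+18.98\log t)$ for all $t$. For $T\ge10$, comparison with an integral yields
$$\Lambda_T\le0.0361+\frac1{18.98}\log\frac{52.3+18.98\log T}{96}.$$

For any continuous noise law, some individual bound $|\epsilon_t|\le\bar\epsilon_t$ fails within 200 iterations with probability at least $1-\exp(-200^2/N_{200})>0.72$. Nevertheless, Theorem 4(a) bounds the probability of any unsafe experiment in such a run by $0.061$, taken jointly over the noise and the scenarios. For $T=10^6$, the bound is still below $0.1$. The divergence behind Theorem 5 is only of order $\log\log T$.

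## VI. Conclusions

We showed that the worst-case whole-run risk of the stagewise scenario bound lies between $1-e^{-\Lambda_T}$ and $\Lambda_T$, and that the lower bound applies to every scenario rule (C1). The envelope of $m$ simulated paths costs an additional factor of order $\log m$ in the worst case (C2). Both bounds give whole-run safety with polylogarithmic schedules and no moment assumptions (C3).

We did not prove that the exact formula (7) extends to growing schedules, and we conjecture that the product in (6) is the exact value. The best constant in Theorem 3 also remains open.
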